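# Prequential Tests and Uniform Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prequential test judges a forecaster by his one-step-ahead predictions along the realized path. This paper asks when such a test can separate informed forecasters from strategic ones, if it must accept every mixture of laws from an identifiable model and these mixtures form a closed set. The outcome set is finite, tests may use the whole infinite record, and strategic forecasters may use any forecasting rule.

For a forecaster who covers countably many conditionally independent series, separation is possible if and only if the model has no uniformly consistent estimator. Panels of two-state Markov chains are testable, while panels of coins are not.

For a single series, testing is impossible if the model is closed, and possible if the model has more than one law and is dense in its mixtures. As a consequence, invariant binary random fields on a countably infinite group are testable if and only if the group lacks Kazhdan's property (T).

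## 1 Introduction

Weather services and central banks publish probabilities one period at a time. Their audience sees the forecasts and the outcomes, but not the model behind them. A test that uses only this record is called *prequential* (Dawid, 1984). Without restrictions on the process, such tests cannot screen forecasters. If a Borel prequential test accepts every true expert, then someone who knows nothing can also pass it with high probability (Shmaya, 2008).

Pomatto (2017) studies screening when the true law belongs to a known set, called a *paradigm*. He shows that a finite test exists exactly when some Bayesian observer makes predictions that are far from every law in the paradigm. The test compares the forecaster with this observer. It can be run prequentially once the forecaster names a deadline.

This criterion fails for every paradigm that is closed under limits and mixtures, because the observer is then an admissible expert himself. Such paradigms are common. Every assumption of invariance under permutations of the dates defines one. They also arise when the tester has a statistical model, and regards knowledge of the distribution of its parameter as legitimate expertise. Any screening in these paradigms must rest on the infinite record. The question is when even that suffices.

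We consider closed paradigms consisting of all mixtures of an identifiable model $\Theta$. The main result concerns a forecaster who covers countably many series. Each series has a law in $\Theta$, and the series are independent given their laws. Theorem 1 shows that this forecaster can be tested prequentially if and only if $\Theta$ *cannot* be learned at a uniform rate.

The condition has a Bayesian reading. It holds when the predictions of some observer who is uncertain about the parameter are a limit of laws in $\Theta$. A feature of the data can then look like a permanent parameter for an arbitrarily long time and still turn out to be noise. We construct a test that every Bayesian passes under his own prior, but that no strategy passes under all parameters.

Both directions follow from more general theorems, which also apply to a single series. Theorem 2 gives a geometric condition under which a nonmanipulable test exists. Theorem 3 extends Shmaya's impossibility result to every closed identifiable model. Together they settle testability for invariant binary random fields on every countably infinite group.

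### 1.1 Related Literature

Strategic forecasting was brought to attention by Foster and Vohra (1998) and Sandroni (2003). Olszewski and Sandroni (2009a) extend finite-time impossibility results to compact convex paradigms. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009b) obtain nonmanipulable tests by examining the forecaster's entire theory. Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010) use an announced deadline. Stewart (2011) measures errors against the tester's prior.

The closest paper is Sandroni and Shmaya (2014), which gives a prequential test for exchangeable laws. There, the strategic forecaster must draw an exchangeable law at the outset and follow it. Here he may use any rule, as in Section 6 of Pomatto (2017), since the tester cannot see what he would have said on other paths. The difference matters, because Theorem 3 applies to the exchangeable paradigm.

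Several ingredients of the proofs come from earlier work. Theorem 3 adapts the game of Shmaya (2008) and uses the determinacy theorem of Shmaya (2011), which builds on Martin (1998). It also uses randomized rounding to make an estimate nearly independent of the sample, as in Impagliazzo, Lei, Pitassi and Sorrell (2022). Likelihood tests whose alternative depends on the forecast are discussed by Olszewski and Sandroni (2009b). Theorem 2 exploits a gap between convergence in probability and what a single Borel procedure can detect, a theme of Blackwell (1980); see also Talagrand (1981). Building a process against a given forecaster is familiar from Bailey (1976) and Ryabko (1988).

## 2 Basic Definitions

Let $X$ be a finite set of outcomes and $\Omega=X^\infty$. We write $\omega^n$ for the first $n$ outcomes of $\omega$, and also for the corresponding cylinder. These cylinders generate the algebra $\mathcal F_n$. The set $\Delta(\Omega)$ of laws carries the weak* topology. Enumerating the finite histories as $h_1,h_2,\dots$, we metrize it by
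$$d(P,P')^2=\sum_j2^{-j}\big(P(h_j)-P'(h_j)\big)^2 .$$
Let $\|P-P'\|=\sup_E|P(E)-P'(E)|$, and let $\|P-P'\|_n$ be the same supremum over $E\in\mathcal F_n$. For a prior $\mu$ over laws, let $Q_\mu=\int P\,d\mu(P)$.

### 2.1 Tests and Strategies

A *forecasting rule* $f$ assigns an element of $\Delta(X)$ to each finite history. It induces a law $P_f$. A *strategy* $\zeta$ is a Borel probability measure over rules. A *prequential test* $T(\omega,f)\in\{0,1\}$ is a Borel function of $\omega$ and the sequence $(f(\omega^n))_{n\ge0}$. The value 1 means acceptance.

**Definition 1.** Fix a paradigm $\Lambda\subseteq\Delta(\Omega)$. A test *accepts the truth with probability $1-\varepsilon$* if $P_f(T(\cdot,f)=1)\ge1-\varepsilon$ whenever $P_f\in\Lambda$. It is *$\varepsilon$-nonmanipulable* if for every strategy $\zeta$ some $P\in\Lambda$ satisfies $(P\otimes\zeta)(T=1)\le\varepsilon$. The paradigm is *prequentially testable* if, for every $\varepsilon>0$, some prequential test has both properties.

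### 2.2 Decomposable Paradigms

A Borel set of laws $\Theta$ is *identifiable* if there is a Borel map $\beta:\Omega\to\Theta$ with $\theta(\beta=\theta)=1$ for all $\theta\in\Theta$.

**Definition 2.** A paradigm $\Lambda$ is *decomposable* if it is closed and equals $\{Q_\mu:\mu\in\Delta(\Theta)\}$ for an identifiable set $\Theta$. We call $\Theta$ its *model*.

Each $P\in\Lambda$ is represented by a unique prior $\pi_P$ on $\Theta$, namely the law of $\beta$ under $P$. Hence $\Theta$ is the set of extreme points of $\Lambda$, and $\Lambda$ is a metrizable Choquet simplex (Phelps, 2001). If $\pi_P$ and $\pi_{P'}$ are mutually singular, so are $P$ and $P'$.

The unrestricted, exchangeable and stationary paradigms are decomposable. Their models are the deterministic, i.i.d. and ergodic laws.

**Definition 3.** The model is *uniformly learnable* if there are $\mathcal F_n$-measurable maps $\hat\theta_n:\Omega\to\Theta$ such that $\sup_{\theta\in\Theta}\theta\big(d(\hat\theta_n,\theta)>r\big)\to0$ for every $r>0$.

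### 2.3 Panels

Fix any partition of the dates into infinitely many infinite sets. The outcomes at the dates of the $i$-th set form the $i$-th *series*. For $q\in\Lambda^{\mathbb N}$, let $\otimes q$ be the law under which the series are independent with laws $q_1,q_2,\dots$.

The *panel paradigm* $\Lambda^\infty$ consists of all mixtures of the laws $\otimes q$ with $q\in\Theta^{\mathbb N}$. Thus the parameters of different series may be correlated in any way. Equivalently, $\Lambda^\infty$ consists of the mixtures of the compact set $\{\otimes q:q\in\Lambda^{\mathbb N}\}$. It is therefore decomposable, and its model is closed if and only if $\Theta$ is.

## 3 Characterization

**Theorem 1.** *Let $\Lambda$ be a decomposable paradigm with model $\Theta$. The following are equivalent:*

1. *The panel paradigm $\Lambda^\infty$ is prequentially testable.*
2. *The model $\Theta$ is not uniformly learnable.*
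3. *Some prior $\mu\in\Delta(\Theta)$ that is not a point mass satisfies $Q_\mu\in\overline\Theta$.*

Condition 3 says that $\Theta$ is not closed. In Pomatto's criterion, the observer's predictions must be far from the paradigm in total variation. Here they belong to the paradigm, and what matters is whether a single parameter value can imitate them over any given finite horizon.

**Example 1** *(Coins).* The i.i.d. laws form a closed model. A panel of coins with unknown biases is not prequentially testable.

**Example 2** *(Markov chains).* Let $\Theta$ consist of the stationary ergodic Markov laws on $\{0,1\}$, including the two constant sequences. The set of all stationary Markov laws is compact, and its nonergodic members are mixtures of the two constants. So the mixtures of $\Theta$ form a decomposable paradigm.

A symmetric chain whose switching probability tends to zero converges to the even mixture of the constants. The panel is therefore testable. If both switching probabilities are restricted to $[\gamma,1]$ for some $\gamma>0$, the model is closed and the panel is not testable.

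## 4 Nonmanipulable Tests

The construction needs only a geometric copy of a panel inside the paradigm.

**Definition 4.** Let $\Lambda$ and $K$ be decomposable paradigms with models $\Theta$ and $\Theta_K$, possibly on different outcome sets. We say that $\Lambda$ *contains a panel of $K$* if there is a continuous map $\Phi:K^{\mathbb N}\to\Lambda$ that is affine in each coordinate and maps $\Theta_K^{\mathbb N}$ one-to-one into $\Theta$.

**Theorem 2.** *Suppose $\Lambda$ contains a panel of $K$, and $\Theta_K$ is not closed. For every $\varepsilon>0$ there are a Borel set $D\subseteq\Omega$, dates $t_1<t_2<\cdots$, and a law $P_f^*$ for each rule $f$, such that the test*
$$T(\omega,f)=\begin{cases}1&\text{if }\omega\notin D\text{ or }P_f(\omega^{t_m})/P_f^*(\omega^{t_m})\to\infty,\\0&\text{otherwise}\end{cases}\tag{1}$$
*is prequential and $\varepsilon$-nonmanipulable. It accepts $f$ with $P$-probability one whenever $P\in\Lambda$ and $P\ll P_f$.*

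A ratio with numerator zero is read as zero. The test has no Type-I error. It also accepts a forecaster whose beliefs merely put positive weight on the truth.

Example 2 illustrates the idea. The tester proceeds in rounds. In each round she reads three things from series she has not used before: a bit, an audit rule, and a coin. The audit rule specifies the values of the bits read so far for which the round counts. In a round that counts, the forecaster is scored against a benchmark that cannot be confident that the coin will equal 1.

Let $G_k$ be the event that the first audit from round $k$ onward has coin 1. Roughly, $D$ consists of the paths whose parameter $\theta$ satisfies $\theta(G_k)\to1$. This property survives mixing, and it implies that a true expert beats the benchmark.

A strategic forecaster cannot tell which bits are permanent and which come from slowly switching chains. Nature takes a block of bits of the second kind and treats its possible values one after another. For each value she runs audits until little more can be taken from him. Every realization may meet a long run of losses, yet a fixed round lies in such a run with small probability. The main difficulty is that he also sees the audits aimed at the other values, and can react to them. Lemma 3 overcomes this.

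## 5 Manipulation in Closed Models

**Theorem 3.** *Let $\Lambda$ be decomposable with a closed model. Let $T$ be a prequential test that accepts the truth with probability $1-\varepsilon$, where $0\le\varepsilon<1$. For every $\delta>0$ there is a strategy $\zeta$ such that*
$$(P\otimes\zeta)(T=1)\ge1-2\sqrt\varepsilon-\delta\qquad\text{for all }P\in\Lambda .$$

The forecaster poses as a Bayesian, but fills in his prior gradually as he learns the parameter. Two obstacles arise. His past forecasts constrain the prior exactly, and a prior that depends on sampling noise could expose him. Closedness lets him handle both.

## 6 Symmetry Paradigms

A single series can contain a panel in the sense of Definition 4.

**Corollary 1.** *A decomposable paradigm with more than one law is prequentially testable if its model is dense in it.*

For instance, the ergodic laws are dense among the stationary laws (Parthasarathy, 1961).

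Now let $\Gamma$ be a countably infinite group. A binary variable is attached to each element, and the variables are revealed in a fixed order. Let $\Lambda_\Gamma$ be the set of laws invariant under translation by $\Gamma$. Recall that $\Gamma$ has *property (T)* if each of its unitary representations with almost invariant unit vectors has a nonzero invariant vector.

**Corollary 2.** *For every order of revelation, $\Lambda_\Gamma$ is prequentially testable if and only if $\Gamma$ does not have property (T).*

Thus invariance on the lattice $\mathbb Z^d$ or on a free group permits screening. Invariance under $SL_3(\mathbb Z)$ does not.

## 7 Discussion

### 7.1 The Role of Replication

Theorem 1 is false with $\Lambda$ in place of $\Lambda^\infty$. For $2\le n\le\infty$, let $\theta_n$ toss a fair coin at date 1 and then output zeros, except for a 1 at date $n$. The law $\theta_\infty$ is the even mixture of two point masses. Let $\Theta$ consist of these point masses and the laws $\theta_n$ with $n<\infty$. It is a nonclosed model of a decomposable paradigm $\Lambda$.

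The set $\{\theta_n:2\le n\le\infty\}$ is closed and identifiable, so Theorem 3 applies to its mixtures. The resulting strategy fails with probability at most $2\sqrt\varepsilon+\delta$ under each $\theta_n$, and at most twice that under each point mass. Hence $\Lambda$ is not prequentially testable. An exact criterion for all single-series paradigms is left open.

### 7.2 The Meaning of Nonmanipulability

As in Pomatto (2017), nonmanipulability deters an uninformed forecaster who evaluates the test by its worst case over the paradigm. It does not say that he fails under most laws. In a decomposable paradigm no prior can deliver that conclusion, since $Q_\mu$ passes with high probability when the parameter is drawn from $\mu$.

For the test (1), the best strategy against any given prior passes with probability one, while no strategy guarantees more than $\varepsilon$. Screening is possible because the minimax theorem fails.

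## A Appendix

### A.1 Preliminaries

**Lemma 1.** *The model of a decomposable paradigm is uniformly learnable if and only if it is closed.*

*Proof.* Suppose $\Theta$ is closed. For $\mu\in\Delta(\Theta)$, let $e_n(\mu)$ be the minimum of $\int E_\theta[d(\hat\theta,\theta)^2]\,d\mu(\theta)$ over $\mathcal F_n$-measurable maps $\hat\theta:\Omega\to\Lambda$. Each $e_n$ is upper semicontinuous on the compact set $\Delta(\Theta)$. The sequence decreases to zero, because $E_{Q_\mu}[\beta\mid\mathcal F_n]\to\beta$ almost surely. By Dini's theorem the convergence is uniform.

The loss is continuous, convex in $\hat\theta$ and affine in $\mu$. The minimax theorem (Fan, 1953) therefore gives estimators whose worst-case loss tends to zero. Replacing each value by a nearest point of $\Theta$ at most doubles its distance from $\theta$.

Conversely, suppose $(\hat\theta_n)$ is uniformly consistent and $\theta_j\to Q$ with $\theta_j\in\Theta$. The event $\{d(\hat\theta_n,Q)>2r\}$ is clopen. Its $Q$-probability is thus at most $\sup_\theta\theta(d(\hat\theta_n,\theta)>r)$. So $\hat\theta_n\to Q$ in $Q$-probability. Since $Q\in\Lambda$, also $\hat\theta_n\to\beta$ in $Q$-probability. Hence $Q\in\Theta$. ∎

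**Lemma 2.** *Let $\Phi$ be as in Definition 4. Then $\pi_{\Phi(q)}$ is the image under $\Phi$ of the product measure $\bigotimes_i\pi_{q_i}$. In particular, $\Phi(q)\perp\Phi(q')$ if $\pi_{q_i}\perp\pi_{q'_i}$ for some $i$.*

*Proof.* Draw $b_i\sim\pi_{q_i}$ independently. Continuous affine maps preserve barycenters, so $\Phi(q)=E[\Phi(b_1,\dots,b_n,q_{n+1},\dots)]$. Letting $n\to\infty$ gives $\Phi(q)=E[\Phi(b)]$, which proves the first claim. The second follows because one-to-one Borel maps between standard Borel spaces preserve mutual singularity. ∎

### A.2 A Combinatorial Lemma

A *program* of length $m$ is a sequence $x=(y_i,A_i,c_i)_{i\le m}$. Round $i$ has an *audit set* $A_i\subseteq\{0,1\}^i$ and a *coin* $c_i\in\{0,1\}$. Its entry $y_i$ is of one of two kinds:

- a *fixed bit*, 0 or 1;
- a symbol $\langle n\rangle$ with $i<n\le m+1$, read as "*noise, exposed in round $n$*."

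Infinite programs are defined in the same way, with every $n$ finite. An *extension* of $x$ is a program having $x$ as an initial segment.

A string $u\in\{0,1\}^{\mathbb N}$ is *consistent* with $x$ if it agrees with all fixed bits of $x$. It is *audited in round $i$* if $(u_1,\dots,u_i)\in A_i$.

**Lemma 3.** *Let $V$ be a nonnegative function on finite programs, equal to 1 on the empty program. Suppose:*

*(V1) If $x'$ extends $x$, and no string consistent with $x'$ is audited in a new round, then $V(x')=V(x)$.*

*(V2) If $x^0$ and $x^1$ extend $x$ by one round and differ only in the last coin, then $V(x^0)+V(x^1)\le2V(x)$.*

*(V3) If $x$ has length $m$ and $y_i=\langle m+1\rangle$ for all $i\in J$, then $V(x)\le\max_{l\in\{0,1\}^J}V(x[l])$. Here $x[l]$ replaces these entries by the fixed bits $l$.*

*Then there is an infinite program with the following properties.*

*(a) Infinitely many of its initial segments are programs with $V\le5$.*

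*(b) For each $k$ there are a finite set $J_k$ of noise rounds, all exposed after round $\max J_k$, and a value $l_k\in\{0,1\}^{J_k}$. They satisfy $|J_k|\to\infty$. Every consistent string with $u|_{J_k}\ne l_k$ is audited in some round $i\ge k$, and the first such round has coin 1.*

*Proof.* A *state* is a pair $(x,I)$, where $x$ is a finite program and $I$ is a set of its rounds with fixed bits. An extension is *$I$-confined* if each new audit set contains only strings that agree with $x$ on $I$. The state has *slack $\alpha$* if $V(x')\ge V(x)-\alpha$ for every finite $I$-confined extension $x'$. The empty state has slack 1.

We use two kinds of finite extension.

- A *preparation* of $(x,I)$ is a state $(x',I')$ such that $I'\supseteq I$, the program $x'$ is an $I$-confined extension of $x$, and no string consistent with $x'$ is audited in a new round.
- A *completion* of $(x',I')$ is an $I'$-confined extension $x''$ such that every string consistent with $x''$ is audited in some new round, and the first such round has coin 1.

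Every finite $I'$-confined extension of a completion is again a completion. Let $F(x',I')$ be the infimum of $V$ over the completions of $(x',I')$.

*Step 1: a bound on $F$.* Suppose $(x,I)$ has slack $\alpha$. Let $F^*$ be the supremum of $F$ over its preparations, which include $(x,I)$ itself. We claim that
$$F^*\le V(x)+\alpha.\tag{2}$$
Given a preparation $(x',I')$, append one round with a fixed bit that audits exactly the strings agreeing with $x'$ on $I'$. With coin 0, the result is an $I$-confined extension of $x$, so its value is at least $V(x)-\alpha$. With coin 1, it is a completion. Since $V(x')=V(x)$ by (V1), inequality (2) follows from (V2).

*Step 2: one stage.* Fix $\gamma>0$ and an integer $r\ge1$. Choose a preparation $(x',I')$ with $F(x',I')>F^*-\gamma$. Let $J$ be the next $r$ rounds, and give them empty audit sets and coins 0. List the elements of $\{0,1\}^J$ as $l=1,\dots,N$. Write $J[l]$ for these rounds with their bits fixed at $l$.

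We choose segments $w_1,\dots,w_N$ in turn, so that $w_l$ audits only strings that agree with $x'$ on $I'$ and equal $l$ on $J$. Given the earlier segments, the state
$$\big(x'\,J[l]\,w_1\cdots w_{l-1},\ I'\cup J\big)$$
is a preparation of $(x,I)$, because those segments audit other values of the block $J$. It therefore has a completion with value below $F^*+\gamma$. Let $w_l$ be the segment added by this completion.

Let $x^+$ consist of $x'$, the rounds $J$, and $w_1\cdots w_N$. Set the entries in $J$ to $\langle m+1\rangle$, where $m$ is the length of $x^+$. By (V1), the segments after $w_l$ do not affect $V(x^+[l])$. Hence (V3) and (2) give
$$V(x^+)<F^*+\gamma\le V(x)+\alpha+\gamma.\tag{3}$$

A consistent string with block value $l$ is audited during this stage only in $w_l$, and its first audit there has coin 1. So $x^+$ is a completion of $(x',I')$, and so are its finite $I'$-confined extensions. Their values exceed $F^*-\gamma$. By (3), the state $(x^+,I')$ has slack $2\gamma$.

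*Step 3: iteration.* Start from the empty state and run stage $j$ with $\gamma=2^{-j}$ and $r=j$. By (3), the value at the end of every stage is at most
$$1+1+\sum_{j\ge1}2^{1-j}+\sum_{j\ge1}2^{-j}=5 .$$
This proves (a).

For (b), let $J_k$ be the block of the stage containing round $k$. Let $l_k=l$ if $k$ lies in $w_l$, and choose $l_k$ arbitrarily if $k$ lies in none of these segments. Take a consistent string with another block value. Its first audit from round $k$ onward is its first audit of this stage or of the next. Either one has coin 1. ∎

### A.3 Proof of Theorem 2

Assume $\varepsilon<1$ and put $\eta_m=\varepsilon2^{-m}/3$. Pick $Q\in\overline{\Theta_K}\setminus\Theta_K$. The prior $\pi_Q$ is not a point mass, so we can write
$$Q=(1-p)Q^0+pQ^1,\qquad 0<p<1,\qquad Q^0,Q^1\in K,\qquad\pi_{Q^0}\perp\pi_{Q^1}.$$
Fix distinct $e^0,e^1\in\Theta_K$.

A program of length $m$ is *pure* if it has no entry $\langle m+1\rangle$. For a program $x$ and a string $u$, let $x_j(u)$ be the pure program obtained by keeping the first $j$ rounds and replacing each $y_i=\langle n\rangle$ with $n>j$ by $u_i$. The *random string* of $x$ agrees with its fixed bits and has independent Bernoulli$(p)$ bits in its noise rounds. We write $E_u$ for expectation over this string. For a nonempty finite program $x$, let $x^0$ and $x^1$ be its versions with last coin 0 and 1.

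**Step 1: representing programs by laws.** Each round $m$ will receive a law $\xi_m\in\Theta_K$ and its own finite set of coordinates of $K^{\mathbb N}$. These are a bit coordinate, a coin coordinate, and several tag coordinates. For a pure or infinite program $x$, define $q(x)\in K^{\mathbb N}$ as follows.

- The bit coordinate of round $i$ equals $Q^{y_i}$ if $y_i$ is fixed, and $\xi_n$ if $y_i=\langle n\rangle$.
- The coin coordinate of round $i$ equals $e^{c_i}$.
- The tag coordinates of round $i$ encode the pair $\big(A_i,\{j:y_j=\langle i\rangle\}\big)$ one-to-one in the letters $e^0,e^1$.
- All remaining coordinates equal $e^0$.

Put $P_x=\Phi(q(x))$. There are finitely many pure programs of each length, and by Lemma 2 their laws are mutually singular.

We make the choices recursively, together with dates $0=t_0<s_1<t_1<s_2<\cdots$. Suppose $t_{m-1}$ is given. By uniform continuity of $\Phi$, choose $\xi_m$ close enough to $Q$, and $N_m$ beyond all coordinates used so far, so that
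$$\|\Phi(q)-\Phi(q')\|_{t_{m-1}}\le\eta_m\tag{4}$$
whenever $q'$ is obtained from $q$ by changing coordinates beyond $N_m$ and replacing $Q$ by $\xi_m$ in some coordinates. All coordinates of round $m$ are placed beyond $N_m$.

First place the bit and tag coordinates. This defines $P_{x^0}$ for every pure $x$ of length $m$. By singularity, there are $s_m$ and an $\mathcal F_{s_m}$-measurable guess of $x^0$ that errs with probability at most $\eta_m/4$ under each of these laws. Next place the coin coordinate so far out that, for all such $x$,
$$\|P_{x^0}-P_{x^1}\|_{s_m}\le\eta_m/4.\tag{5}$$

Consider a history $h$ of length $s_m$ at which the guess is $x^0$. If $h$ is null for $P_{x^0}$ or $P_{x^1}$, guess that the coin is 0. Otherwise the two conditional laws given $h$ are singular. For $t_m$ large enough, the coin can then be guessed at date $t_m$ with conditional error at most $\eta_m/4$ under both.

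We obtain an $\mathcal F_{t_m}$-measurable pure program $\hat x_m$ of length $m$. Everything except its last coin $\hat c_m$ is known at date $s_m$. By (5),
$$P_x(\hat x_m\ne x)\le\eta_m\quad\text{for every pure }x\text{ of length }m.\tag{6}$$
Fix arbitrary continuation laws after null histories. Then $P_{x^0}(\hat c_m=1\mid h)\le1/2$ at every $h$ where the guess is $x^0$.

**Step 2: the test.** For a pure $x$ of length $m$, a rule $f$ and a path $\omega$, put
$$\varphi=\prod_{n=s_m}^{t_m-1}f(\omega^n)(\omega_{n+1}),\qquad\psi=\tfrac12P_{x^0}(\omega^{t_m}\mid\omega^{s_m})+\tfrac12P_{x^1}(\omega^{t_m}\mid\omega^{s_m}).$$
Let $\ell_x=2\varphi/(\varphi+\psi)$, with $\ell_x=0$ if $\varphi=0$. This factor does not depend on the last coin of $x$. Summing over the continuations of $\omega^{s_m}$ to date $t_m$ gives
$$\sum\psi\,\ell_x\le\sum\tfrac12(\varphi+\psi)=1.\tag{7}$$

Let $\hat u_m$ be the last bit of $\hat x_m$. The tester *audits* round $m$ if $(\hat u_1,\dots,\hat u_m)$ lies in the last audit set of $\hat x_m$. This is decided at date $s_m$. Let $L_m$ be the product of $\ell_{\hat x_j}$ over the audited rounds $j\le m$.

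The law $P_f^*$ follows $f$, except that in an audited round it draws the outcomes at dates $s_m+1,\dots,t_m$ from $(\varphi+\psi)/2$, computed for the guessed program. The ratio in (1) equals $L_m$ if $P_f(\omega^{t_m})>0$, and zero otherwise. It uses only forecasts made along $\omega$.

Let $G_k$ be the event that some round $m\ge k$ is audited and the first such round has $\hat c_m=1$. Given the history at date $s_m$ of an audited round, $P_f^*$ assigns probability at most $\frac12+\frac12\cdot\frac34$ to $\hat c_m=1$. Therefore
$$P_f^*(G_k\mid\mathcal F_n)\le7/8\quad\text{whenever }n\le s_k.\tag{8}$$
Let $H$ be the event that the guesses are coherent, meaning that $\hat x_j=(\hat x_m)_j(\hat u)$ for all $j\le m$. Define
$$D=\big\{\omega\in H:\ \beta(\omega)(H\setminus G_k)\to0\big\}.$$
With these choices, (1) is a Borel prequential test.

**Step 3: acceptance of the truth.** Let $P\in\Lambda$ and $P\ll P_f$. Put $E=\{\theta\in\Theta:\theta(H\setminus G_k)\to0\}$. By dominated convergence,
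$$P(D\setminus G_k)=\int_E\theta(H\setminus G_k)\,d\pi_P(\theta)\to0.\tag{9}$$

Under $P_f$, the ratio $P_f^*(\omega^{t_m})/P_f(\omega^{t_m})$ converges almost surely to the density $g$ of the part of $P_f^*$ that is absolutely continuous with respect to $P_f$. Let $\lambda$ be the restriction of $P$ to $D\cap\{g>0\}$. Then $\lambda\ll P_f^*$.

Approximate $d\lambda/dP_f^*$ in $L^1$ by its conditional expectations given $\mathcal F_n$. Inequality (8) then gives $\limsup_k\lambda(G_k)\le\frac78\lambda(\Omega)$. But $\lambda(G_k)\to\lambda(\Omega)$ by (9). Hence $\lambda=0$, and $f$ passes $P$-almost surely.

**Step 4: a program against a given strategy.** Fix $\zeta$. For any program $x$, define an auxiliary law $\mathbb P_x$ on pairs $(u,\omega)$, covering the rounds of $x$. First draw the random string $u$. In round $j$, write $z=x_j(u)$. Extend the history from $t_{j-1}$ to $s_j$ using the conditional law of $P_{z^0}$, and then to $t_j$ using the conditional law of $P_z$.

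Let $\tilde L_m$ be the product of $\ell_{x_j(u)}$ over the rounds $j\le m$ in which $x$ audits $u$. For $x$ of length $m$, set
$$V(x)=\int\mathbb E_x[\tilde L_m]\,d\zeta(f).$$

Extending a program does not change the law of the earlier rounds, which gives (V1). Given $u$, two programs differing only in the last coin generate the same law up to the last date $s_m$. The average of their continuation laws is $\psi$, so (7) gives (V2). In the situation of (V3), conditioning $\mathbb P_x$ on $u|_J=l$ yields $\mathbb P_{x[l]}$, with the same factors. So $V(x)$ is an average of the values $V(x[l])$.

From now on, let $x$ be the infinite program given by Lemma 3, and let $\nu=P_x\in\Lambda$. Part (a) and Fatou's lemma imply
$$(\mathbb P_x\otimes\zeta)(\tilde L_m\to\infty)=0.\tag{10}$$

**Step 5: comparing $\nu$ with the auxiliary law.** Under $\mathbb P_z$, let $C_m$ be the event that $\hat x_j=z_j(u)$ for all $j\le m$. We claim that, for every pure $z$ of length $m$ and every $\mathcal F_{t_m}$-measurable $g:\Omega\to[0,1]$,
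$$E_{P_z}[g]\le\mathbb E_z[g\,1_{C_m}]+3\sum_{j\le m}\eta_j.\tag{11}$$

The case $m=0$ is trivial. For $m\ge1$, let $g'$ be the expectation of $g\,1_{\{\hat x_m=z\}}$ under the round-$m$ transition of Step 4, as a function of $\omega^{t_{m-1}}$. By (6) and (5),
$$E_{P_z}[g]\le E_{P_{z^0}}[g']+2\eta_m .$$
By affinity, the law $E_u[P_{z_{m-1}(u)}]$ is the image under $\Phi$ of a profile with $Q$ in the bit coordinates exposed in round $m$. By (4), it is within $\eta_m$ of $P_{z^0}$ on $\mathcal F_{t_{m-1}}$. Apply the induction hypothesis to $g'$ and each $z_{m-1}(u)$, and average over $u$. This proves (11).

Let $\bar P_m=E_u[P_{x_m(u)}]$. Continuity of $\Phi$ gives $\bar P_m\to\nu$. Average (11) over $z=x_m(u)$ and let $m\to\infty$. With $C=\bigcap_mC_m$, we obtain
$$\nu(B)\le\mathbb P_x(\{\omega\in B\}\cap C)+\varepsilon$$
for clopen $B$, and hence for Borel $B$ by approximation. On $C$ we have $\hat u=u$, $\omega\in H$ and $L_m=\tilde L_m$. Applying the inequality for each $f$ and using (10) gives
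$$(\nu\otimes\zeta)(\omega\notin H\text{ or }L_m\to\infty)\le\varepsilon.\tag{12}$$

**Step 6: $\nu(H\setminus D)=0$.** For each round $i$ in which $x$ has a fixed bit, draw $b_i\sim\pi_{Q^{y_i}}$ independently. A superscript $b$ will mean that $Q^{y_i}$ is replaced by $b_i$ in these bit coordinates, for the rounds present in the program. By Lemma 2, $\nu^b$ has distribution $\pi_\nu$.

By affinity, $\bar P_m^b$ is the image of a profile with $Q$ in the bit coordinates of the noise rounds $i\le m$ not yet exposed. Applying (4) to the successive rounds gives
$$\|\nu^b-\bar P_m^b\|_{t_m}\le\sum_{j>m}\eta_j=\eta_m.\tag{13}$$

Average (13) over $b$ and use (6) and the Borel–Cantelli lemma. It follows that $\nu$-almost surely, for all large $m$, the guess $\hat x_m$ has the form $x_m(u)$ for some $u$. For fixed $j$ and large $m$, the first $j$ rounds of such a program are those of $x$. So, almost surely on $H$, we have $\hat x_j=x_j(\hat u)$ for every $j$. In particular, $\hat u$ is consistent with $x$, and the tester reads the audit sets and coins of $x$ correctly.

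Put $m(k)=\max J_k$, which tends to infinity. Let $W_k\in\mathcal F_{t_{m(k)}}$ be the event that $\hat x_{m(k)}$ shows the bits $l_k$ on $J_k$. By Lemma 3(b), $H\setminus G_k\subseteq W_k$ up to a $\nu$-null set. This set is also $\nu^b$-null for almost every $b$.

Finally, let
$$e_m(b)=E_u\big[P^b_{x_m(u)}\big(\hat x_m\ne x_m(u)\big)\big].$$
Its mean is at most $\eta_m$ by (6), so $e_m(b)\to0$ almost surely. By (13),
$$\nu^b(W_k)\le\max(p,1-p)^{|J_k|}+e_{m(k)}(b)+\eta_{m(k)}\to0 .$$
Thus $\theta(H\setminus G_k)\to0$ for $\pi_\nu$-almost every $\theta$, and $\nu(H\setminus D)=0$. Together with (12), this gives $(\nu\otimes\zeta)(T=1)\le\varepsilon$. ∎

### A.4 Proof of Theorem 3

We use Theorem 1.3 of Shmaya (2011). It states that an infinite zero-sum game with finitely many actions, perfect recall and a Borel winning set has a value in behavioral strategies, provided every move is eventually observed by the opponent. Stage-dependent finite action sets are covered by spelling each move in binary over several turns.

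Take $\delta<1$ and put $\delta_j=\delta2^{-j}$. We prove the bound with $4\delta$ in place of $\delta$.

**Step 1: scales.** Let $(\hat\theta_n)$ be given by Lemma 1. Set $n_0=0$, $n_1=1$ and $r_0=1$.

Given $n_j$, choose $R_j\in\Lambda$ whose restriction to $\mathcal F_{n_j}$ lies in the relative interior of the set of restrictions of laws in $\Lambda$. Choose $0<r_j\le r_{j-1}/2$ so small that, for all $\theta,\theta'\in\Theta$ with $d(\theta,\theta')\le2r_j$, some $R\in\Lambda$ satisfies
$$\delta_jR=\delta_jR_j+(1-\delta)(\theta-\theta')\quad\text{on }\mathcal F_{n_j}.\tag{14}$$

Let $Z_j\subseteq\Theta$ be a finite $r_j/2$-net. For $\theta\in\Theta$, divide $[0,1)$ into consecutive intervals indexed by $z\in Z_j$, with lengths proportional to $(r_j-d(z,\theta))^+$. Let $\rho_j(\theta,v)$ be the index of the interval containing $v$. It lies within $r_j$ of $\theta$.

Let $U_1,U_2,\dots$ be independent uniform variables, independent of the data. The endpoints of the intervals are uniformly continuous in $\theta$. We can therefore choose $n_{j+1}>n_j$ so that, under every $\theta\in\Theta$,
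$$\Pr\big(\rho_j(\hat\theta_{n_{j+1}},U_j)\ne\rho_j(\theta,U_j)\big)\le\delta_j.\tag{15}$$

**Step 2: laws that can be specified gradually.** For $z\in Z=\prod_jZ_j$, put $z_1^*=z_1$. Put $z_{j+1}^*=z_{j+1}$ if $d(z_{j+1},z_j^*)\le2r_j$, and $z_{j+1}^*=z_j^*$ otherwise. This sequence converges to some $z^*\in\Theta$.

Let $R_j(z)$ solve (14) for the pair $(z_j^*,z_{j+1}^*)$, with the choice depending only on that pair. Define
$$P_z=(1-\delta)z^*+\sum_j\delta_jR_j(z)\in\Lambda .$$
Then $\|P_z-z^*\|\le\delta$. On $\mathcal F_{n_j}$ the sum telescopes, and
$$P_z=(1-\delta)z_j^*+\sum_{i<j}\delta_iR_i(z)+\sum_{i\ge j}\delta_iR_i .$$
So the restriction of $P_z$ to $\mathcal F_{n_j}$ depends only on $z_1,\dots,z_j$.

Let $\mathcal A_j$ be the finite set of maps from $Z_1\times\dots\times Z_{j-1}$ into a fixed finite $\delta_j$-net of $\Delta(Z_j)$ in total variation. A sequence $a\in\prod_j\mathcal A_j$ specifies the transition probabilities of a law $\lambda_a$ on $Z$. Let $f_a$ be the rule of the law $\int P_z\,d\lambda_a(z)\in\Lambda$, with uniform forecasts after null histories. Its forecasts for dates up to $n_j$ depend only on $a_1,\dots,a_j$.

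**Step 3: a game.** Let $w(z,a)=P_z(T(\cdot,f_a)=1)$, a Borel function. Since $T$ accepts the truth, $\int w(z,a)\,d\lambda_a(z)\ge1-\varepsilon$. Hence
$$\lambda_a\big(\{z:w(z,a)\ge1-\sqrt\varepsilon\}\big)\ge1-\sqrt\varepsilon.\tag{16}$$

At stage $j$, the forecaster chooses $a_j$, knowing his past moves and $z_1,\dots,z_{j-2}$. Nature chooses $z_j$, knowing her past moves and $a_1,\dots,a_{j-1}$. The forecaster wins if $w(z,a)\ge1-\sqrt\varepsilon$.

Fix a behavioral strategy of Nature. Choose a deterministic sequence $a$ recursively. Given $a_1,\dots,a_{j-1}$, let $a_j(z_1,\dots,z_{j-1})$ be within $\delta_j$ of Nature's mixed move at that history. Coupling the moves one at a time shows that the resulting law of $z$ is within $\delta$ of $\lambda_a$. By (16), the forecaster wins with probability at least $1-\sqrt\varepsilon-\delta$.

The game has a value. So some behavioral strategy $\sigma$ wins with probability at least $1-\sqrt\varepsilon-2\delta$ against every fixed $z$.

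**Step 4: the forecasting strategy.** At date $n_{j-1}$ the forecaster knows $\hat z_i=\rho_i(\hat\theta_{n_{i+1}},U_i)$ for $i\le j-2$. He feeds these values to $\sigma$, draws $a_j$, and follows $f_a$ for dates $n_{j-1}+1,\dots,n_j$. This defines a strategy $\zeta$.

Fix $\theta\in\Theta$. Compare him with a forecaster who uses the same random draws but feeds $z_i=\rho_i(\theta,U_i)$ to $\sigma$. By (15), the two make identical forecasts along the path with probability at least $1-\delta$. On that event they receive the same verdict, because $T$ is prequential.

For the second forecaster, $(z,a)$ is independent of $\omega$. Also $d(z_i,\theta)\le r_i$ for all $i$, so $z^*=\theta$ and $\|P_z-\theta\|\le\delta$. Therefore
$$(\theta\otimes\zeta)(T=1)\ge E[w(z,a)]-2\delta\ge(1-\sqrt\varepsilon)(1-\sqrt\varepsilon-2\delta)-2\delta\ge1-2\sqrt\varepsilon-4\delta .$$
Integrating over $\pi_P$ extends the bound to every $P\in\Lambda$. ∎

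### A.5 Other Proofs

**Proof of Theorem 1.** Since $\overline\Theta\subseteq\Lambda$ and representing priors are unique, condition 3 holds exactly when $\Theta$ is not closed. By Lemma 1, this is equivalent to condition 2.

If $\Theta$ is not closed, apply Theorem 2 to $\Lambda^\infty$, with $K=\Lambda$ and $\Phi(q)=\otimes q$. If $\Theta$ is closed, so is the model of $\Lambda^\infty$. For small $\varepsilon$ and $\delta$ we have $1-2\sqrt\varepsilon-\delta>\varepsilon$, and Theorem 3 rules out testability. ∎

**Proof of Corollary 1.** A metrizable Choquet simplex with more than one point and dense extreme points is the Poulsen simplex. Every metrizable Choquet simplex is affinely homeomorphic to a closed face of it (Lindenstrauss, Olsen and Sternfeld, 1978).

Let $K$ be the paradigm of all mixtures of two-state Markov laws from Example 2. Let $\iota$ embed $K^\infty$ as a closed face of $\Lambda$. Extreme points of a face are extreme in $\Lambda$. So $\Phi(q)=\iota(\otimes q)$ satisfies Definition 4, and Theorem 2 applies. ∎

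**Proof of Corollary 2.** By the ergodic decomposition theorem (Varadarajan, 1963), $\Lambda_\Gamma$ is decomposable, and its model is the set of ergodic laws. Glasner and Weiss (1997) prove that this set is closed if $\Gamma$ has property (T), and dense in $\Lambda_\Gamma$ otherwise. Apply Theorem 3 in the first case and Corollary 1 in the second. ∎
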